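# Hierarchical Discrete Bottlenecks: A Linear Lower Bound for Fixed Capacity and a Constant Upper Bound for Dynamic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Vector Quantization (DVQ) has a hierarchical form, in which each of $N$ levels merges and requantizes the codes of the previous level. We compare the mean squared error of the last level with that of flat bottlenecks, which have the same capacities but read the input directly. For fixed codebook sizes and large $N$, we construct a distribution on which every hierarchy loses a factor $\Omega(N)$, even if arbitrary lookup tables replace the nearest-neighbor rule. We then show that the loss is at most an absolute constant, for every distribution and depth, if a router may choose the tables and the size of each factor for each input. This construction uses unrestricted tables and an unrestricted router. It matches each level's capacity on average, up to an additive term that is independent of the dimension and logarithmic in the capacity. Both results concern the worst case, and their constants are large.

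## 1. Introduction

Vector quantization turns a continuous representation into a short list of symbols (van den Oord et al., 2017; Liu et al., 2021). Liu et al. (2022) proposed DVQ, which keeps $N$ such bottlenecks and selects one for each input. Bottleneck $t$ has $G_t$ factors and $L_t$ codewords, and it is charged its capacity $G_t\ln L_t$. In the flat architecture, every bottleneck reads the input. In the hierarchical architecture, bottleneck $t$ reads only the output of bottleneck $t-1$. The hierarchical version did best on average in their visual reasoning experiments.

Their generalization bound adds a training loss to a capacity term. The capacity term has the same form for both architectures, so the bound leaves open how much accuracy a hierarchy gives up at a given capacity. The triangle inequality limits the loss in squared error to a factor $4^N$. One might hope that better codebooks, or learned encoders between the levels, would remove the dependence on depth.

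We show that they cannot. The obstacle is that each level has a fixed size, and it disappears when adaptivity is extended to the sizes inside the hierarchy. We prove three things:

- With fixed sizes, every choice of tables loses a factor $\Omega(N)$ on a suitable distribution (Theorem 1).
- With input-dependent sizes, unrestricted tables and an unrestricted router, the loss is $O(1)$ on every distribution, at an additive cost in average capacity (Theorem 2).
- On the distribution of Theorem 1, adaptivity therefore gains a factor $\Omega(N)$ under a common budget that also charges for the router's choice (Corollary 3).

## 2. Method

### 2.1 Communication discretization

Let $h$ be a random vector in $\mathbb R^m$. At level $t\in[N]$, the coordinates are divided into a family $\mathcal P_t$ of $G_t$ segments. Each segment of level $t>1$ is a union of segments of level $t-1$, called its children. We write $h_v$ for the restriction of $h$ to segment $v$.

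A **flat bottleneck** at level $t$ has a finite codebook $E_v$ for each $v\in\mathcal P_t$. It replaces $h_v$ by its nearest codeword.

A **fixed hierarchy** gives each segment $v$ of each level an alphabet $[L_v]$. At level 1, the symbol of $v$ is an arbitrary function of $h_v$. At higher levels, it is an arbitrary function, or table, of the children's symbols. Each symbol of level $N$ is mapped to a vector, and these vectors are concatenated into the output $\hat h$.

### 2.2 Dynamic bottlenecks

A **dynamic hierarchy** is a finite pool of fixed hierarchies together with a router. The router sees $h$ and picks a member $\hat\imath$ of the pool, possibly at random.

### 2.3 Bottleneck tightness

The capacities at level $t$ of a flat bottleneck and of a hierarchy are, respectively,

$$k_t=\sum_{v\in\mathcal P_t}\ln|E_v|,\qquad C_t=\sum_{v\in\mathcal P_t}\ln L_v .$$

With equal sizes, both reduce to the DVQ penalty $G_t\ln L_t$. For a dynamic hierarchy we use the average $\mathbb E C_t$. We also bound the entropy $H(\hat\imath)$, since the router's choice carries information.

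The **distortion** is $\mathbb E\|h-\hat h\|^2$. Information is measured in nats.

### 2.4 Architectural choices

The cascade in hierarchical DVQ is a fixed hierarchy with nearest-neighbor tables and one shared codebook per level. Its attention mechanism chooses which level to read, but it does not change the sizes within the cascade. We study the last and tightest level.

## 3. Theoretical analysis

Suppose that every level has a flat bottleneck of distortion at most $D$. Cascade these bottlenecks, and let $e_t$ be the root mean squared error after level $t$. The triangle inequality gives $e_t\le 2e_{t-1}+\sqrt D$, so the final distortion is below $4^ND$. Our first theorem limits how far any redesign with fixed sizes can improve this.

**Theorem 1.** *Let $N\ge1000$ and $G_t=2^{N-t}$. There exist a dimension $m$, a finitely supported distribution on $\mathbb R^m$, a number $D>0$, and flat bottlenecks with distortion at most $D$ and arbitrarily large capacities $k_1\ge\dots\ge k_N$, with the following property. Every fixed hierarchy that satisfies*

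$$C_t\le\Big(1+\frac1{6N^2}\Big)k_t\qquad\text{for all }t\in[N]$$

*has distortion at least $10^{-4}ND$. The statement also holds if the flat bottlenecks use one shared codebook per level and the hierarchy uses one alphabet size per level.*

*Proof.* See Appendix A.1. ∎

The last sentence covers DVQ's own way of counting capacity. Since the $k_t$ can be arbitrarily large, multiplying all codebook sizes by a constant does not help.

In the example, the first segment holds a noisy copy of a binary word. Each later level receives a short hash of the clean word, which it must retain. A flat bottleneck stores the clean word and the hash seeds, and it gets the hash values at no further cost. A hierarchy must discard information to make room for each hash, before it can tell signal from noise.

The tables are larger than the flat codebooks and may be designed with full knowledge of the distribution. To handle this, we track how much noise the current symbol contains. We prove that this amount almost never lies in a certain interval. It can be made to decrease gradually, so it cannot cross the interval unless most of the signal is lost too.

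**Theorem 2.** *Consider any distribution and any nested segmentation. Suppose there are flat bottlenecks with capacities $k_1\ge\dots\ge k_N$, each of distortion at most $D>0$. Then some dynamic hierarchy has distortion at most $10^8D$ and satisfies*

$$\mathbb E C_t\le k_t+5NG_1\quad\text{for all }t,\qquad H(\hat\imath)=O\big(N^2G_1\ln(k_1+2NG_1)\big),$$

*where the implied constant is absolute.*

*Proof.* See Appendix A.2. ∎

The construction has three parts.

1. A coarse code that is optimal for the current segments spends little capacity on information that later segments do not need. The waste is a small fraction of what the coarse code saves (Lemma 6).
2. Low-rate noisy sketches of the original input travel with the coarse code. They restore its accuracy before each requantization, so errors do not compound.
3. Requantization happens only at selected levels, and a coin flip spreads its cost over the other levels.

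In the example of Theorem 1 with one codebook per segment, we have $k_1\le2k_N$. Hence the additive terms of Theorem 2 are $o(k_t)$ as the capacities grow with $N$ fixed. This gives the following separation.

**Corollary 3.** *For every $N\ge1000$ there are a distribution and budgets $B_1,\dots,B_N$ with the following property. Some dynamic hierarchy with $\mathbb E C_t+H(\hat\imath)\le B_t$ for all $t$ has distortion at most $10^{12}/N$ times that of every fixed hierarchy with $C_t\le B_t$ for all $t$.*

These results describe growth with depth and give no useful numerical bound at the depths used in practice. Theorem 2 uses unequal factor sizes, and its intermediate symbols need not be reconstructions. We do not claim that key-query attention can implement its router. For fixed hierarchies, a gap remains between $\Omega(N)$ and $4^N$.

## 4. Related Work

**Vector quantization.** The architecture and capacity penalty come from Liu et al. (2022). Hierarchies of lookup tables go back to Chang, May and Gray (1985). Fang et al. (2026) compare vector, product and scalar quantizers at equal rates, with each quantizer reading the input directly.

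**Clustering in stages.** The closest upper bounds we know concern two levels. Ding et al. (2016) and Curtin et al. (2020) cluster blocks of coordinates and then cluster the resulting grid. The latter obtain a factor 9 by the triangle inequality argument that we iterated in Section 3. We know of no earlier lower bound for this comparison that grows with depth and allows arbitrary tables. Constant bounds are known for hierarchical clustering, which merges clusters of points instead of blocks of coordinates (Dasgupta and Long, 2005; Arutyunova and Röglin, 2022). We borrow randomly shifted geometric thresholds from that literature.

**Rate loss in source coding.** Zamir (1996), Lastras and Berger (2001), and Reani and Merhav (2014) bound the loss of several constrained coding systems by a constant number of bits per coordinate. Such a bound can exceed the whole capacity of a tight bottleneck. Our estimate for Gaussian sketches is their argument, in the form used by Kashyap et al. (2007). We implement random channels with the Poisson representation of Li and El Gamal (2018) and Li and Anantharam (2021), combined with binning (Slepian and Wolf, 1973).

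**Memory lower bounds.** Fresh hash seeds were used against bounded memory by Nisan and Zuckerman (1996). We shorten the seeds with the sampling argument of Newman (1991).

## 5. Conclusion

A hierarchical bottleneck with fixed sizes can lose a factor proportional to its depth in squared error, however its tables are chosen. With unrestricted tables and routing, input-dependent sizes reduce this loss to a constant at an additive cost in average capacity. The exact order for fixed sizes remains open, as does an efficient version of the dynamic construction.

## A. Theoretical Analysis

### A.1 Proof of Theorem 1

Let $\ell$ be a large integer, and put

$$n=2(N-1)\ell,\qquad \delta=\frac{10}{N-1},\qquad b=2^\ell,\qquad \Sigma=4^n .$$

Then $\delta n=20\ell$ and $\delta<1/80$. Asymptotic notation in this subsection refers to $\ell\to\infty$ with $N$ fixed.

Let $\mathcal X=\{\pm1\}^n$. For $c\in\mathcal X$, let $\nu_c$ be the law of $c$ after each coordinate is flipped independently with probability $\delta$. A *ball* is a Hamming ball of radius $n/40$, which has at most $2^{n/5}$ points.

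Call $B\subseteq\mathcal X$ *small* if $|B|\le2^{3n/4}$. Call $(B,c)$ *critical* if $B$ is small and $2^{-4\ell}\le\nu_c(B)\le2^{-3\ell}$. Set $g_B(c)=2^{3\ell}\nu_c(B)$ for critical pairs and $g_B(c)=0$ otherwise, so that $0\le g_B\le1$.

**Lemma 4.** *Every partition $\Pi$ of $\mathcal X$ satisfies*

$$2^{-n-3\ell}\sum_{B\in\Pi}\sum_{c\in\mathcal X} g_B(c)\le2^{-\ell}.$$

*Proof.* Let $\mu(B)=2^{-n}|B|$, and let $T_\rho$ be the noise operator on the cube. Hypercontractivity states that $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ (O'Donnell, 2014, Chapter 9). Taking $f=\mathbf 1_B$ and $\rho=1-2\delta$ gives $\mathbb E_c\,\nu_c(B)^2\le\mu(B)^{1+\delta}$ for uniform $c$.

Critical pairs satisfy $\nu_c(B)\le2^{4\ell}\nu_c(B)^2$. The left side is therefore at most

$$2^{4\ell}\sum_{B\text{ small}}\mu(B)^{1+\delta}\le2^{4\ell-\delta n/4}=2^{-\ell}.\qquad∎$$

Given a partition $\Pi$ and a set $S\subseteq\mathcal X$, call $F:\mathcal X\to[b]$ *good for $(\Pi,S)$* if

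$$\sum_{c\in S:\,F(c)=z}\psi(c)\le\frac2b\sum_{c\in S}\psi(c)+3nj\qquad\text{for all }z\in[b]\tag{1}$$

in each of the following cases:

- $\psi=g_B$, where $B$ is a union of $j\ge1$ cells of $\Pi$;
- $\psi$ is the indicator of a ball, and $j=1$.

**Lemma 5.** *There are functions $F_1,\dots,F_\Sigma$ such that, uniformly over all $(\Pi,S)$, a fraction $1-o(1)$ of them are good for $(\Pi,S)$.*

*Proof.* Let $F$ be uniformly random. If $W$ is the left side of (1), independence gives $\mathbb Ee^{W}\le e^{(e-1)\mathbb EW}$. So each instance of (1) fails with probability at most $e^{-3nj}$. There are at most $2\cdot4^{nj}$ instances with a given $j$. Hence $F$ is good with probability $1-o(1)$.

Now draw $\Sigma$ functions independently. By Hoeffding's inequality, the bad fraction for a given $(\Pi,S)$ exceeds its mean by $1/n$ with probability at most $\exp(-2\cdot4^n/n^2)$. There are at most $2^{(n+1)2^n}$ pairs $(\Pi,S)$, so a union bound finishes the proof. ∎

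**The distribution.** Draw $c$ uniformly from $\mathcal X$ and $x$ from $\nu_c$. Draw independent uniform seeds $s_2,\dots,s_N\in[\Sigma]$, and define the *tags* $y_t=(s_t,F_{s_t}(c))$. Represent the $\Sigma b$ possible tags by vectors of $\mathbb R^n$ at distance at least $\Lambda$ from each other and from zero. We choose $\Lambda$ below.

The input has $2^{N-1}$ blocks of dimension $n$. A segment of level $t$ consists of $2^{t-1}$ consecutive blocks. A *full input* has $x$ in block 1, the tag $y_t$ in block $2^{t-2}+1$, and zeros elsewhere. Thus the first segment of level $t$, called the *main segment*, contains $x,y_2,\dots,y_t$. Each later tag lies in a segment of its own.

The vector $h$ is drawn as follows.

- With probability $1/2$, it is a full input.
- With probability $1/4$, it is a full input whose tags $y_t$ with $t>j$ are set to zero, for a uniform $j\in[N]$.
- With probability $1/4$, it has one uniform tag in one uniform tag position and zeros elsewhere.

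**The flat bottlenecks.** Replacing $x$ by $c$ gives distortion at most $D:=4\delta n$. After this replacement, the main segment of level $t$ takes at most

$$K_t:=4\cdot2^n\Sigma^{t-1}$$

values. Each of the other $N-t$ tag segments takes $\Sigma b+1$ values, and the remaining segments are constant. Use these values as codebooks, padding the main one to size $K_t$. Nearest-neighbor encoding can only lower the distortion.

The capacities decrease with $t$, and they satisfy $k_1\le2k_N$ and $k_t\le3Nn\ln2$. The permitted excess $k_t/(6N^2)$ is therefore at most $\ell\ln2$.

**Step 1: counting cells.** Choose $\Lambda$ so large that $\Lambda^2/4$ times the least probability of a support point exceeds $n$. A hierarchy that gives the same output to two support points with different tags then has distortion above $n>10^{-4}ND$. We may assume that this never happens.

The inputs of the third kind now force each separate tag segment to have at least $\Sigma b$ symbols. The capacity limit then leaves at most $2K_t2^\ell$ symbols for the main segment.

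Let $\mathbf y_t=(y_2,\dots,y_t)$ be a history of positive probability. Write $S_t$ for the set of words $c$ consistent with it, with $S_1=\mathcal X$. Given $\mathbf y_t$, the main symbol at level $t$ is a function of $x$. It defines a partition $\Pi_t=\Pi_t(\mathbf y_t)$ of $\mathcal X$, and $\Pi_t$ is coarser than $\Pi_{t-1}$.

Every $x$ is possible with every such history. The inputs of the second kind with $j=t$ therefore force different histories to use disjoint sets of main symbols. Hence

$$\sum_{\mathbf y_t}|\Pi_t(\mathbf y_t)|\le8\cdot2^{n+\ell}\,\Sigma^{t-1}.\tag{2}$$

For the version with shared codebooks, take the union of the flat codebooks at each level. For $t\ge2$ it has at most $2K_t$ words, so the permitted alphabet size is at most $2K_t2^\ell$ and (2) follows again. For $t=1$, (2) holds because $|\Pi_1|\le2^n$.

The rest of the proof uses the capacity limits only through (2). From now on we condition on drawing a full input.

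**Step 2: critical pairs are rare.** Call $\mathbf y_t$ *good* if $F_{s_j}$ is good for $(\Pi_{j-1},S_{j-1})$ for all $2\le j\le t$. The seed $s_j$ is independent of this pair. By Lemma 5, $\mathbf y_N$ is good with probability $1-o(1)$.

Let $\Pi'$ be a partition determined by $\mathbf y_t$. If $t\ge2$, assume that it is coarser than $\Pi_{t-1}$. On a good history, apply (1) to each cell of $\Pi'$ at levels $t,t-1,\dots,2$, and sum over the cells:

$$\sum_{B\in\Pi'}\sum_{c\in S_t}g_B(c)\le\Big(\frac2b\Big)^{t-1}\sum_{B\in\Pi'}\sum_{c\in\mathcal X}g_B(c)+3n\sum_{j=2}^t\Big(\frac2b\Big)^{t-j}|\Pi_{j-1}|.\tag{3}$$

Multiply by $\Sigma^{-(t-1)}2^{-n-3\ell}$ and sum over good histories. The left side becomes the probability that $\mathbf y_t$ is good and the cell of $\Pi'$ containing $x$ forms a critical pair with $c$.

There are at most $(\Sigma b)^{t-1}$ histories. By Lemma 4, the first term on the right contributes at most $2^{t-1}2^{-\ell}$. Each $\mathbf y_{j-1}$ has at most $(\Sigma b)^{t-j+1}$ extensions. By (2), term $j$ contributes at most

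$$3n\,2^{t-j}\,b\,2^{-n-3\ell}\,\Sigma^{-(j-2)}\cdot8\cdot2^{n+\ell}\Sigma^{j-2}=24n\,2^{t-j}\,2^{-\ell}.$$

The probability is therefore $O(n2^{-\ell})$.

**Step 3: the critical interval is not crossed.** Let $\Pi_0$ be the partition into singletons. Split each passage from $\Pi_{t-1}$ to $\Pi_t$ into $n$ steps. To do so, label the subcells of each cell by distinct $n$-bit strings, and erase one bit at a time. Each new cell is a union of at most two old cells, and Step 2 applies to every intermediate partition.

Let $B^0\subseteq B^1\subseteq\dots\subseteq B^{Nn}=B^*$ be the successive cells containing $x$. Given $c$ and the seeds, the partitions are fixed and $x$ has law $\nu_c$. Hence, for each $i$,

$$\Pr\big[\nu_c(B^i)<2^{-\ell}\nu_c(B^{i+1})\big]\le2\cdot2^{-\ell}.\tag{4}$$

Initially $\nu_c(B^0)\le(1-\delta)^n\le2^{-3\ell}$. Suppose that $B^*$ is small and $\nu_c(B^*)>2^{-3\ell}$. Take the last $i$ with $\nu_c(B^i)\le2^{-3\ell}$. Either $(B^i,c)$ is critical or the event in (4) occurs. A union bound over $i$ shows that, with probability $1-o(1)$,

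$$B^*\text{ is not small}\qquad\text{or}\qquad\nu_c(B^*)\le2^{-3\ell}.\tag{5}$$

**Step 4: both alternatives give a large error.** Let $\hat x\in\mathcal X$ be the sign pattern of the first block of $\hat h$. It is determined by $\mathbf y_N$ and $B^*$. Let $\mathcal A$ be the event that $c$ lies in the ball around $\hat x$.

For given seeds there are at most $b^{N-1}=2^{n/2}$ histories. Each has at most $2^{n/4}$ cells that are not small. Since $c$ is independent of the seeds,

$$\Pr[\mathcal A,\ B^*\text{ not small}]\le2^{n/2+n/4+n/5-n}=o(1).$$

On a good history, iterating (1) shows that every ball contains $O(n)$ points of $S_N$. By (2),

$$\Pr\big[\mathcal A,\ \mathbf y_N\text{ good},\ \nu_c(B^*)\le2^{-3\ell}\big]\le O(n)\,\Sigma^{-(N-1)}2^{-n-3\ell}\sum_{\mathbf y_N}|\Pi_N|=O(n2^{-2\ell}).$$

Together with (5), these bounds give $\Pr[\mathcal A]=o(1)$.

With probability $1-o(1)$, the words $x$ and $c$ differ in at most $n/80$ coordinates. Thus $\hat x$ and $x$ differ in at least $n/80$ coordinates with probability $1-o(1)$. Each such coordinate contributes at least 1 to the squared error. Full inputs have probability $1/2$, so for large $\ell$,

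$$\mathbb E\|h-\hat h\|^2\ge(1-o(1))\frac n{160}=(1-o(1))\frac{N-1}{6400}\,D\ge10^{-4}ND.\qquad∎$$

### A.2 Proof of Theorem 2

Write $d(V,W)=(\mathbb E\|V-W\|^2)^{1/2}$. A *product channel* on a segmentation draws each output segment from the corresponding input segment, using independent randomness. Its mutual information on a union of segments is at most the sum over those segments.

**Lemma 6.** *Let $\mathcal P$ be a segmentation, and let each $Z_u$, $u\in\mathcal P$, take values in a finite set $E_u$. Put $k=\sum_u\ln|E_u|$. For every $\rho>0$ there is a product channel $Z\to U$ with $d(Z,U)\le\rho$ and the following property. Let $r=\sum_uI(Z_u;U_u)$. Suppose that $c-Z-U$ is a Markov chain and $d(Z,c)\le\epsilon\rho$ with $\epsilon\le1/12$. Then every segmentation $\mathcal P'$ coarser than or equal to $\mathcal P$ satisfies*

$$\sum_{v\in\mathcal P'}I(Z_v;U_v\mid c_v)\le3\epsilon\,(k-r).$$

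*Proof.* Let $f(\Delta)$ be the minimum of $\sum_uI(Z_u;U_u)$ over product channels with $U_u\in E_u$ and $d(Z,U)^2\le\Delta$. The function $f$ is convex and nonincreasing, and $f(0)\le k$. Take a minimizer at $\rho^2$, and let $-\lambda$ be a subgradient there. Then $0\le\lambda\rho^2\le k-r$.

On each segment, this channel minimizes $I(Z_u;U_u)+\lambda\mathbb E\|Z_u-U_u\|^2$. Recall that $I(Z_u;U_u)=\min_\mu\mathbb E\,\mathrm{KL}(p(\cdot\mid Z_u)\|\mu)$. The Gibbs variational principle therefore gives, on the support of $Z_u$,

$$p(w\mid z)=\mu(w)\,e^{-\lambda\|z-w\|^2}/A(z),$$

where $A(z)$ is a normalizer. The product channel on a union $v$ of segments has the same form.

Let $Z'_v$ be a copy of $Z_v$ that is conditionally independent of $(Z_v,U_v)$ given $c_v$. By convexity of relative entropy,

$$I(Z_v;U_v\mid c_v)\le\mathbb E\,\mathrm{KL}\big(p(\cdot\mid Z_v)\,\|\,p(\cdot\mid Z'_v)\big)=\lambda\,\mathbb E\big[\|Z'_v-U_v\|^2-\|Z_v-U_v\|^2\big].$$

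The normalizers cancel because $Z_v$ and $Z'_v$ have the same law. Also $\sum_v\mathbb E\|Z_v-Z'_v\|^2\le2d(Z,c)^2\le2\epsilon^2\rho^2$. By Cauchy–Schwarz, the sum over $v$ is at most $\lambda\rho^2(2\sqrt2\,\epsilon+2\epsilon^2)\le3\epsilon(k-r)$. ∎

The next lemma combines the Poisson matching argument of Li and Anantharam (2021) with random binning.

**Lemma 7.** *Let $p(\cdot\mid a)$ be a density on a finite set or a Euclidean space. Using shared randomness, a sender who knows $a$ can draw $V\sim p(\cdot\mid a)$ together with an infinite binary label, with the following property. Let $w$ be side information such that $(a,w)$ is independent of the shared randomness. A receiver who knows $w$ recovers $V$ and its whole label from a prefix of random length $J$, where*

$$\mathbb EJ\cdot\ln2\le I(a;V\mid w)+3\ln2 .$$

*Proof.* Take a unit-intensity Poisson process of points $(z,\tau)$ with $\tau>0$. Give each point an independent uniform infinite binary label. The sender selects the point that minimizes $\tau/p(z\mid a)$. Its location $V$ has density $p(\cdot\mid a)$, and the minimum $M$ is an independent standard exponential. Given both, the other points form a Poisson process on $\{\tau>Mp(z\mid a)\}$.

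Let $q(\cdot\mid w)$ be the density of $V$ given $w$. The receiver sorts the points by $\tau/q(z\mid w)$. Write $p=p(V\mid a)$ and $q=q(V\mid w)$. The region ahead of the selected point has measure $Mp/q$. So the rank $K$ of that point satisfies $\mathbb E[K\mid a,w,V]\le1+p/q$. Jensen's inequality gives

$$\mathbb E\ln K\le\mathbb E\ln(p/q)+\mathbb E\ln(1+q/p)\le I(a;V\mid w)+\ln2 .$$

Let $J$ be the least prefix length that distinguishes the selected label from all earlier ones. The receiver takes the first point that matches this prefix. Finally, $\mathbb E[J\mid K]\le\sum_{j\ge0}\min(1,K2^{-j})\le\log_2K+2$. ∎

**Step 1: a base rate.** Rescale so that $D=1$. Let $c^t$ be the flat output at level $t$. Then $d(h,c^t)\le1$ and $\sum_{v\in\mathcal P_t}H(c^t_v)\le k_t$. Define

$$R=\inf\Big\{\sum_{v\in\mathcal P_N}I(h_v;V_v):\ d(h,V)\le585\Big\},\qquad T_t=k_t+1-R .$$

We have $T_1\ge\dots\ge T_N\ge1$. At every level $t$,

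$$d(h,V)\le585\quad\Longrightarrow\quad\sum_{u\in\mathcal P_t}I(h_u;V_u)\ge R.\tag{6}$$

To see this, redraw each $V_u$ from $h_u$ independently. This preserves the distortion and the sum, and it produces a product channel.

**Step 2: stages.** Toss a fair coin $\xi\in\{0,1\}$. The *marks* are the numbers $2^iT_N$ with $i\ge0$ and $i\equiv\xi\pmod 2$. The *floor* of level $t$ is the largest mark strictly below $T_t$. Levels with the same floor form an *ordinary stage*. Levels with no floor form the *final stage*, which contains level $N$.

Consider an ordinary stage with floor $\theta$. If it starts at level $t$ and the next stage starts at level $t'$, then $T_t\le4\theta$ and $T_{t'}\le\theta$. In the final stage, $T_t\le2T_N$.

For each ordinary stage, level 1 draws a *sketch* $Y=h+\mathcal N(0,I/(2\gamma))$ with $\gamma=\theta/8$. The noises of different sketches are independent.

At the first level $t$ of each stage, every segment $u\in\mathcal P_t$ will hold a flat codeword $Z_u\in E_u$, and

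$$d(h,Z)\le7.\tag{7}$$

The word $Z_u$ will depend only on $h_u$ and on the randomness of earlier stages. For the first stage, take $Z=c^1$. We first describe the variables that each stage transmits and their information cost. Step 6 turns them into symbols.

**Step 3: an ordinary stage.** Apply Lemma 6 to $Z$ with $\rho=576$. The stage delivers $U$ to level $t'$, together with the tuple $\bar Y$ of its own sketch and all later sketches. Define its cost as

$$\Gamma=\sum_{v\in\mathcal P_{t'}}\big[I(Z_v;U_v)+I(h_v;\bar Y_v\mid U_v)\big].$$

Put $c=c^{t'}$. We have $d(h,U)\le583$, so (6) and data processing give $r\ge R$. Hence $k_t-r\le4\theta$. Since $d(Z,c)\le8=\rho/72$, Lemma 6 gives

$$\sum_vI(Z_v;U_v)\le\sum_v\big[I(c_v;U_v)+I(Z_v;U_v\mid c_v)\big]\le\sum_vI(c_v;U_v)+\frac\theta6.\tag{8}$$

The noise in $\bar Y$ is independent of $(h,U)$. For a sketch with parameter $\gamma$, the relative entropy between the Gaussians centered at $h_v$ and at $c_v$ is $\gamma\|h_v-c_v\|^2$. Let $\bar\gamma$ be the sum of the parameters in $\bar Y$. Then

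$$\sum_vI(h_v;\bar Y_v\mid U_v)\le\sum_v\big[H(c_v\mid U_v)+I(h_v;\bar Y_v\mid c_v,U_v)\big]\le\sum_vH(c_v\mid U_v)+\bar\gamma.\tag{9}$$

Successive floors shrink by a factor of at least 4, so $\bar\gamma\le\theta/6$. Adding (8) and (9) gives

$$\Gamma\le k_{t'}+\frac\theta3\le R+\frac43\theta.\tag{10}$$

We now restore (7). Draw $V_v$ from $c_v$, using the conditional law of $U_v$ given $c_v$. Then $d(h,V)\le1+d(c,U)\le585$ and $I(h_v;V_v)\le I(c_v;U_v)$. By (6), $\sum_vI(c_v;U_v)\ge R$. It follows that $\sum_vH(c_v\mid U_v)\le k_{t'}-R\le\theta$.

Let $Y$ be this stage's own sketch, and put $W_v=\mathbb E[h_v\mid U_v,Y_v]$. We use the identity of Guo, Shamai and Verdú (2005), conditionally on $U_v$. In our normalization, it says that the derivative of $I(h_v;Y_v\mid U_v)$ in $\gamma$ equals $\mathbb E\|h_v-W_v\|^2$. This error is nonincreasing in $\gamma$. Applying (9) to $Y$ alone therefore gives

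$$\gamma\,d(h,W)^2\le\sum_vI(h_v;Y_v\mid U_v)\le\theta+\gamma=9\gamma .$$

Let the new $Z_v$ be the word of $E_v$ nearest to $W_v$. Then $d(W,Z)\le d(W,c)\le4$, so (7) holds at level $t'$. The sketch $Y$ and the code $U$ are now discarded.

**Step 4: the final stage.** Choose $c^*$ with $d(h,c^*)\le585$ and $\sum_{v\in\mathcal P_N}I(h_v;c^*_v)\le R+1$. Take it conditionally independent of everything else given $h$. It is used only in the analysis.

We have $d(Z,c^*)\le592$. Apply Lemma 6 with $\rho=12\cdot592=7104$, and let the output be $\hat h=U$. Then

$$d(h,\hat h)^2\le7111^2<10^8.$$

The cost is $\Gamma=\sum_{v\in\mathcal P_N}I(Z_v;U_v)$. If $r<R$, then $\Gamma\le r<R$. Otherwise $k_t-r\le2T_N$. In that case we use Lemma 6 with $\epsilon=1/12$, together with $I(c^*_v;U_v)\le I(c^*_v;h_v)$. Both cases give

$$\Gamma\le R+1+T_N/2.\tag{11}$$

**Step 5: averaging over the coin.** Let $\Gamma_t$ be the cost of the stage containing level $t$. We apply (10) and (11).

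- If $T_t>2T_N$, the two possible floors are $\theta$ and $\theta/2$ for some $\theta<T_t$. Thus $\mathbb E_\xi\Gamma_t\le R+\theta$.
- If $T_N<T_t\le2T_N$, the level has floor $T_N$ for one outcome and is final for the other. Thus $\mathbb E_\xi\Gamma_t\le R+1+\frac{11}{12}T_N$.
- If $T_t=T_N$, the level is always final.

In all cases,

$$\mathbb E_\xi\Gamma_t\le R+1+T_t=k_t+2.\tag{12}$$

**Step 6: symbols and the router.** Use Lemma 7 to generate each $U_u$ and each level-1 segment of each sketch. Give every one of these variables its own independent shared randomness.

A segment $v$ that receives a stage decodes the variables inside $v$ in a fixed order, first the parts of $U$ and then the sketches. It uses the variables already decoded in this stage as side information. For the final stage, the receivers are the output maps of level $N$.

The independence required by Lemma 7 holds, because a sketch influences no other variable's value until its own stage has ended. A receiver recovers whole labels, so it can forward the unused sketches with new prefix lengths.

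The first level of a stage emits the required prefixes, and its other levels concatenate their children's strings. By the chain rule, the information terms in Lemma 7 add up to $\Gamma$. A stage carries at most $NG_1$ variables. Hence (12) gives

$$\mathbb EC_t\le k_t+2+3NG_1\ln2\le k_t+5NG_1 .$$

Fix the shared randomness, the coin and the list of all prefix lengths. This defines a fixed hierarchy, with arbitrary values wherever a map is undefined. The router computes the correct list of lengths from $h$.

The list has at most $N^2G_1$ entries, each with mean $O(k_1+NG_1)$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. So the list has entropy $O(N^2G_1\ln(k_1+2NG_1))$.

It remains to remove the shared randomness. Given it and the coin, consider the $N$ average capacities, the distortion and the entropy of the list. These form an integrable random vector in $\mathbb R^{N+2}$. By Carathéodory's theorem, its mean is a convex combination of at most $N+3$ of its values. The router picks one of the corresponding outcomes with these weights, which adds at most $\ln(N+3)$ to its entropy.

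The pool is now countable. Keep finitely many members, and replace the rest by one hierarchy with zero capacity and output zero. This increases neither the capacities nor the entropy. Since $\mathbb E\|h\|^2<\infty$, the distortion stays below $10^8$ when enough members are kept. ∎
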